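# Label Differential Privacy with an Untrusted Feature Generator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the release of training data under label differential privacy with conditional features. The known mechanism for this definition hides real examples among synthetic ones, and its privacy guarantee requires the synthetic data to be realistic. We ask how much a realistic generator can help if privacy must also hold when the generator is bad. Suppose there are $d$ possible feature vectors and that $m$ examples suffice without privacy. For every fixed privacy budget and integer Rényi order $\alpha\ge2$, we show that the minimax number of users is $m+(dm)^{(\alpha-1)/(2\alpha-1)}$, up to a factor of $O(\sqrt{\log d})$. Local differential privacy needs about $dm$ users, so at order 2 the saving can be cubic, and each higher integer order is polynomially more expensive. Our protocol uses its own private reports to certify that more informative reports are safe. Our lower bounds allow arbitrary interaction. They also show that, for agnostic learning with a known feature distribution, no hypothesis class admits a larger polynomial saving.

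## 1. Introduction

We consider a learner who collects training data from users who want to keep their labels secret. Since features can betray a label, Busa-Fekete et al. (2023) proposed *label differential privacy with conditional features*. Here a user's features are drawn from the true distribution given her label, and her report must look nearly the same under every label.

Their mechanism, double randomized response, sometimes replaces the true features with the output of a generator. Its privacy bound contains an additive term $\Delta$, the Rényi divergence between the true and synthetic feature distributions. Privacy therefore rests on a claim about the distribution that the learner has yet to see. In their experiments, both the generator and the estimate of $\Delta$ are obtained from the raw training set.

For example, suppose a health app covers its users' sensor readings with samples from a public generative model. A rare form of an illness may produce readings that come from neither the model nor any healthy user. Whenever such a reading is released, its owner is exposed. *Can a protocol be private for every distribution, and still profit from a generator that happens to be realistic?*

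There are two reasons to expect that it cannot. A single local mechanism that is private for every distribution is essentially locally differentially private (Lopuhaä-Zwakenberg and Goseling, 2021). And testing a generator on $d$ points takes $\Omega(\sqrt d)$ samples even without privacy (Paninski, 2008). Nevertheless, we show that an interactive protocol can learn from far fewer users than such a test would need.

**Our contributions.** Consider learning a class of $K$ classifiers to excess error $\gamma$, and let $m=\log(2K)/\gamma^2$. Accuracy is required only when the generator is realistic. Table 1 gives the resulting rates.

| Privacy requirement | Number of users |
|---|---|
| Rényi, only if the generator is realistic | $m$ |
| **Rényi of integer order $\alpha\ge2$, for every distribution** | $m+(dm)^{\frac{\alpha-1}{2\alpha-1}}$ |
| **Approximate, for every distribution** | $m+\sqrt{dm}$ |
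| Pure, or non-interactive Rényi, for every distribution | $dm$ |

*Table 1.* Minimax rates for fixed $\varepsilon$ and $\alpha$, up to factors polylogarithmic in $d$. See Corollary 6.4.

- We give a protocol that is private for every distribution, with both static and conditional features (Theorem 5.1). The divergence $\Delta$ affects only its sample size.
- We prove matching lower bounds, even if users may speak many times (Theorem 6.3). For parities on $b$ bits, the number of users is $2^{b/3}$ at order 2, $2^{2b/5}$ at order 3, and $2^{3b/7}$ at order 4, up to factors polynomial in $b$. Under ordinary local privacy it is $2^b$ at all of these orders.
- We show that, for *every* class and known feature distribution, a protocol with $n$ users yields a non-interactive, locally private agnostic learner with about $n^{2+1/(\alpha-1)}$ users (Theorem 6.5). This exponent is optimal at every integer order.

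## 2. Related Work

Label differential privacy with static features is due to Chaudhuri and Hsu (2011). Sharp rates in the local model are known for several problems (Zhao et al., 2025; Chua et al., 2026), but these treat the features as public. Sekiguchi et al. (2025) revisit the conditional definition as a way to control leakage through the features.

The conditional definition is an instance of Pufferfish privacy (Kifer and Machanavajjhala, 2014; Pierquin et al., 2024). It is close to profile-based privacy (Geumlek and Chaudhuri, 2019) and to the distribution privacy of Kawamoto and Murakami (2019), who hide a record among decoys. The work closest to our question is that of Lopuhaä-Zwakenberg and Goseling (2021). They show that requiring one mechanism to be purely private for all distributions nearly recovers local privacy, and they avoid this by building a confidence set from public samples. The last row of Table 1 extends their observation. To our knowledge, the two middle rows have no precedent.

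Testing for safety before a release is the idea behind propose-test-release (Dwork and Lei, 2009). Kroshnin and Suvorikova (2026) refine local reports interactively, under a weakened adjacency relation. Our protocol also borrows domain splitting (Diakonikolas and Kane, 2016), local hashing (Wang et al., 2017), a moment form of the leftover hash lemma (Impagliazzo et al., 1989), and collision estimates of Rényi entropy (Acharya et al., 2017). Busa-Fekete and Syed (2025) count collisions of one-bit hashes under local privacy. The new step is to let each hash length certify the privacy of the next.

Our lower bound plants a rare atom, as lower bounds for entropy estimation do (see, e.g., Adibi and Krysta, 2026), but we plant it in the privacy constraint. The passage from one user to all users is a variant of arguments of Jayram (2009) and Braverman et al. (2016), which Duchi and Rogers (2019) brought to local privacy. Parities are the classical hard case for local privacy (Kasiviswanathan et al., 2011). The learner in Theorem 6.5 is a factorization mechanism (Edmonds et al., 2020), with a vector randomizer in the style of Duchi et al. (2018).

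## 3. Preliminaries

The feature space $\mathcal X$ has $d\ge2$ elements, and $\mathcal Y=\{-1,+1\}$. Throughout, $0<\varepsilon\le1$, $0<\gamma\le1/8$, $K\ge2$ and $m=\log(2K)/\gamma^2$.

The Rényi divergence $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_zP(z)^\alpha Q(z)^{1-\alpha}$ is nondecreasing in $\alpha$. If it is at most $\varepsilon$, then $P(E)\le e^{\varepsilon+\log(1/\delta)/(\alpha-1)}Q(E)+\delta$ for every event $E$ and every $\delta\in(0,1)$ (Mironov, 2017).

A *generator* is a pair of known distributions $\hat P_{\mathcal X|y}$. A distribution $P$ on $\mathcal X\times\mathcal Y$ is *balanced* if each label has probability at least $1/4$. It *matches* the generator if it is balanced and $P_{\mathcal X|y}\le3\hat P_{\mathcal X|y}$ for both labels.

For a distribution $G$ on $\mathcal X$, let $\mathcal F_G$ be the family of distributions
$$P_g(x,y)=G(x)\,\frac{1+yg(x)}2,\qquad g:\mathcal X\to[-\tfrac12,\tfrac12].$$
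Each of them matches the generator that uses $G$ for both labels.

In a *protocol*, each of $n$ users holds one example and private random coins. The users and a server exchange public messages, and the server's coins are public. Users may speak any number of times. The probability of a transcript $t$ then factors as
$$c(t)\prod_{i=1}^nq_i(t\mid x_i,y_i).\tag{1}$$
We write transcripts as discrete; in general, sums become integrals. A protocol is *non-interactive* if all users speak once, simultaneously, after seeing the public coins.

A protocol *$\gamma$-learns* a class $H\subseteq\mathcal Y^{\mathcal X}$ on $P$ if the following holds when the examples are i.i.d. from $P$. With probability at least $0.9$, the server outputs a classifier, not necessarily in $H$, whose error exceeds the least error in $H$ by at most $\gamma$.

## 4. Privacy Definitions

Let $\Pi(P,\mathbf y)$ be the law of the transcript of protocol $\Pi$ when the labels are $\mathbf y\in\mathcal Y^n$ and the features $x_i\sim P_{\mathcal X|y_i}$ are independent. Two label vectors are *neighbors* if they differ in one coordinate.

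**Definition 4.1** (Conditional features)**.** A protocol $\Pi$ is *$(\alpha,\varepsilon,P)$-private* if $D_\alpha(\Pi(P,\mathbf y)\|\Pi(P,\mathbf y'))\le\varepsilon$ for all neighbors $\mathbf y,\mathbf y'$.

If every user applies the same fixed mechanism, this is Definition 4.3 of Busa-Fekete et al. (2023). Their bound on label inference attacks (their Theorem 5.2) uses only the inequality above, so it carries over to protocols.

**Definition 4.2** (Universal label privacy)**.** A protocol has *universal $(\alpha,\varepsilon)$-Rényi privacy* if it is $(\alpha,\varepsilon,P)$-private for every $P$. It has *universal $(\varepsilon,\delta)$-approximate privacy* if
$$\Pi(P,\mathbf y)(E)\le e^\varepsilon\,\Pi(P,\mathbf y')(E)+\delta$$
for every $P$, all neighbors, and all events $E$. We call the case $\delta=0$ *pure*.

The attacker may know $P$ exactly, while the protocol does not. The labels are also arbitrary. In particular, a user must be protected even if nobody else has her label.

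## 5. Guaranteeing Privacy without Trusting the Generator

We use the generator to spread the features out. Split each $x$ into
$$k_x=1+\big\lfloor d\,(\hat P_{\mathcal X|+1}(x)+\hat P_{\mathcal X|-1}(x))\big\rfloor$$
*tokens*. The set $\Omega$ of all tokens has at most $3d$ elements. If the generator is realistic, a random token of a random feature vector has high entropy under both labels. A hash of that token then says little about the label.

> **Mechanism 1** Hashed double randomized response
>
> **Given:** Parameter $\theta$; hash $\psi:\Omega\to[B]$, where $B\ge2$.
> **Input:** Example $(x,y)$.
> 1. Draw a token $\omega$ of $x$ uniformly at random.
> 2. With probability $\theta$ let $z=\psi(\omega)$. Otherwise draw $z$ uniformly from $[B]$.
> 3. Independently, with probability $\theta$ let $\tilde y=y$. Otherwise draw $\tilde y$ uniformly from $\mathcal Y$.
>
> **Output:** $(z,\tilde y)$.

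All hashes are public and uniformly random. A report can be read as a noisy label attached to a bag $\psi^{-1}(z)$ of about $|\Omega|/B$ synthetic examples, which may also contain the real one. A larger $B$ makes learning easier, but is safe only if the tokens have Rényi entropy at least about $\log B$.

The next mechanism checks this condition by counting $\alpha$-fold collisions. It also checks that both labels are well represented, since it could not vouch for a label that none of its users have.

> **Mechanism 2** One audit trial
>
> **Given:** $\theta$, $B$, and an integer $\alpha\ge2$.
> **Input:** Groups $r=1,\dots,\alpha$, each of $N=\lceil2^{14}\alpha\theta^{-2}B^{1-1/\alpha}\rceil$ users.
> 1. Draw one hash $\psi$. All the users run Mechanism 1 with it.
> 2. Let $N_r(z)$ count the users of group $r$ who report $z$. Compute
> $$V_r(z)=\frac1\theta\Big(\frac{B\,N_r(z)}N-1+\theta\Big),\qquad W=\frac1B\sum_{z\in[B]}\prod_{r=1}^\alpha V_r(z).$$
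> 3. Let $\hat y_r$ be the average of $\tilde y/\theta$ over group $r$.
>
> **Output:** *Pass* if $W\le(16\alpha)^\alpha$ and $|\hat y_r|\le5/8$ for all $r$. Otherwise *fail*.

A trial consists of the very reports whose safety is in question. This is not circular, because trials begin to fail while $B$ is still safe by a margin. Passing at size $B$ therefore certifies size $2B$.

> **Mechanism 3** Audited release
>
> **Given:** A generator; $\alpha,\varepsilon,\gamma,K$; a target $\Delta\ge0$.
> 1. Set $\theta=\varepsilon/(2^{11}\alpha^2)$, $L=\lceil\frac\alpha{2\alpha-1}\log_2(dm)\rceil$ and $B=2$.
> 2. For $\ell=1,\dots,L-1$, run $4(\alpha+1+L-\ell)$ trials of size $B$. If more than half pass, double $B$. Otherwise leave the loop.
> 3. Let $N_0=\lceil96\,\theta^{-4}\gamma^{-2}(1+e^\Delta+d2^{-L})\log(80K)\rceil$ users run Mechanism 1 at the final size $B$, each with her own hash.
>
> **Output:** All hashes and reports.

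Each user is assigned in advance to one trial or to step 3. Users whose trials are skipped stay silent.

**Theorem 5.1.** *Let $\alpha\ge2$ be an integer. Mechanism 3 uses*
$$n=O\Big(\frac{\alpha^8}{\varepsilon^4}\Big(e^\Delta m+(dm)^{\frac{\alpha-1}{2\alpha-1}}\Big)\Big)$$
*users and $O(\log(dm))$ rounds, and has the following properties.*

1. *For every generator, it has universal $(\alpha,\varepsilon)$-Rényi privacy. It is also purely $\varepsilon$-label differentially private with static features.*
2. *If $P$ is balanced and $D_\alpha(P_{\mathcal X|y}\|\hat P_{\mathcal X|y})\le\Delta$ for both labels, then any fixed class of at most $K$ classifiers can be $\gamma$-learned from its output.*

The exponent comes from balancing the audit, which takes about $B^{1-1/\alpha}$ users, against the release, which takes about $dm/B$. When $m$ is small, the final $B$ is far below $d$. The protocol then never establishes that the generator is realistic. It certifies only as much entropy as it uses.

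**Corollary 5.2.** *On distributions that match the generator, any class of at most $K$ classifiers can be $\gamma$-learned with:*

1. *$(m+\sqrt{dm})\cdot\mathrm{poly}(\log(1/\delta)/\varepsilon)$ users, under universal $(\varepsilon,\delta)$-approximate privacy, for $0<\delta\le1/2$;*
2. *$O(dm/\varepsilon^4)$ users, non-interactively, under pure local differential privacy;*
3. *$O(\alpha^8m/\varepsilon^4)$ users, if $(\alpha,\varepsilon,P)$-privacy is required only for matching $P$.*

## 6. Quantifying the Cost of Distrust

We now show that no protocol does substantially better. We say that a protocol *has exponent $s$* in the following cases, where $\alpha\ge2$ need not be an integer.

- $s=\alpha/(\alpha-1)$, if it has universal $(\alpha,\varepsilon)$-Rényi privacy.
- $s=1$, if it has universal $(\varepsilon,\delta)$-approximate privacy, with $\delta$ at most the smallest nonzero probability of the feature distribution $G$ under consideration.
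- $s=0$, if it has universal pure privacy, or is non-interactive with universal $(\alpha,\varepsilon)$-Rényi privacy, or is $(\alpha,\varepsilon)$-Rényi differentially private for entire examples.

The main step is that universal label privacy forces a weak form of privacy on the *features*.

**Lemma 6.1.** *Consider a protocol with $n$ users and exponent $s$, and let $P\in\mathcal F_G$. Let $\mu$ be the law of the transcript on i.i.d. examples from $P$. Let $\mu_{ixy}$ be its law when user $i$ instead holds $(x,y)$, where $G(x)>0$. Then*
$$\sum_t\frac{\mu_{ixy}(t)^2}{\mu(t)}\le30\,n^s.$$

Informally, the protocol cannot rule out that $x$ has extra mass $1/n$ under one label, so it must behave as though it did. The next lemma combines these bounds over all users. Write $T_g$ for the law of the transcript under $P_g$.

**Lemma 6.2.** *For such a protocol and each $P_{g_0}\in\mathcal F_G$, there is a map $\Phi$ from $\mathcal X$ to a Euclidean space such that $\|\Phi(x)\|^2\le15n^{1+s}$ for all $x$, and*
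$$\mathrm{TV}(T_g,T_{g_0})\le3\,\big\|\mathrm E_{x\sim G}[(g(x)-g_0(x))\Phi(x)]\big\|\quad\text{for all }P_g\in\mathcal F_G.$$

**Theorem 6.3.** *Let $2d\le K\le2^d$. There are a uniform distribution $G$ on a subset of $\mathcal X$ and a class $H$ of at most $K$ classifiers such that every protocol with exponent $s$ that $\gamma$-learns $H$ on all of $\mathcal F_G$ has*
$$n=\Omega\Big(\Big(\frac{dm}{\log(2d)}\Big)^{\frac1{1+s}}\Big).$$
*If $d=2^b$ and $K=2d$, then $H$ consists of the parities on $b$ bits and their negations. For another choice of $G$ and $H$, even a non-private protocol needs $n=\Omega(m)$.*

When $s=\alpha/(\alpha-1)$, we have $1/(1+s)=(\alpha-1)/(2\alpha-1)$. Comparing with Theorem 5.1 for $\Delta=\log3$, and with Corollary 5.2, gives our main result.

**Corollary 6.4.** *Fix $\varepsilon$ and an integer $\alpha\ge2$. Let $2d\le K\le2^d$ and $1/\mathrm{poly}(d)\le\delta\le1/d$. In the worst case over generators and classes of at most $K$ classifiers, the number of users needed to $\gamma$-learn on every matching distribution is given by Table 1, up to factors polylogarithmic in $d$. In the second row the factor is $O(\sqrt{\log d})$.*

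These are worst-case rates, so one might hope for a larger saving on some structured class. The next theorem rules this out.

**Theorem 6.5.** *Let $G$ and $H$ be arbitrary. Suppose a protocol with $n$ users and exponent $s$ $\gamma$-learns $H$ on all of $\mathcal F_G$. Then a non-interactive, purely $\varepsilon$-locally differentially private protocol $9\gamma$-learns $H$ on every distribution with feature marginal $G$, using*
$$O\big(n^{1+s}\log(2|H|)/\varepsilon^2\big)$$
*users who send one bit each.*

For parities, a trusted generator reduces the number of users from $2^b$ to $O(b)$. An untrusted generator never gives more than a polynomial saving, of degree $2+1/(\alpha-1)$. Parities attain this degree at every integer order.

## 7. Conclusion

We have shown that the assumption of a realistic generator can be removed from the privacy guarantee, and we have determined the polynomial cost of removing it. That cost depends on the Rényi order, which has no such effect under ordinary local privacy.

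Several questions remain. For non-integer $\alpha>2$, our bounds only place the exponent between the values of the formula at $\alpha$ and at $\lceil\alpha\rceil$. We have treated binary labels, and have not optimized the dependence on $\varepsilon$ and $\alpha$. Our protocol takes time polynomial in $d$ and has large constants, so a practical version would need further ideas.

## A. Proof of Theorem 5.1

Fix any $P$, and let $p_y$ be the law of a user's token given label $y$. Define $B^*\ge1$ and the *load* $u(B)$ by
$$(B^*)^{1-\alpha}=\max_y\sum_\omega p_y(\omega)^\alpha,\qquad u(B)=(B/B^*)^{1-1/\alpha}.$$
For a hash $\psi$, let $w_y(z)=B\,p_y(\psi^{-1}(z))$. A user with label $y$ reports $z$ with probability $(1-\theta+\theta w_y(z))/B$. For functions on $[B]$, write $\|f\|_\alpha^\alpha=\frac1B\sum_z|f(z)|^\alpha$. Let $A=256\alpha$.

### A.1. Hashing

**Lemma A.1.** *For every hash, $\max_y\|w_y\|_\alpha\ge u(B)$. For a random hash and each label $y$,*
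$$\mathrm E\|w_y\|_\alpha^\alpha\le(\alpha\max\{1,u(B)\})^\alpha.$$

*Proof.* Merging tokens can only increase the sum of $\alpha$-th powers. Hence $\|w_y\|_\alpha^\alpha\ge B^{\alpha-1}\sum_\omega p_y(\omega)^\alpha$, which gives the first claim.

For the second claim, expand
$$\mathrm E\,w_y(z)^\alpha=\sum_{\omega_1,\dots,\omega_\alpha}B^{\alpha-|\{\omega_1,\dots,\omega_\alpha\}|}\prod_lp_y(\omega_l).$$
Group the tuples by the partition of $[\alpha]$ that records which entries are equal. There are at most $\alpha^\alpha$ partitions. For $1\le j\le\alpha$, Jensen's inequality gives
$$\sum_\omega p_y(\omega)^j\le\Big(\sum_\omega p_y(\omega)^\alpha\Big)^{\frac{j-1}{\alpha-1}}\le(B^*)^{1-j}.$$
So a partition with $k\ge1$ parts contributes at most $(B/B^*)^{\alpha-k}\le\max\{1,u(B)\}^\alpha$. □

### A.2. One trial

Call a trial *mixed* if each label is held by at least $1/8$ of each group. Equivalently, each group's average label lies in $[-3/4,3/4]$.

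Condition on the hash and the labels. Then $v_r=\mathrm EV_r$ is the average of $w_{y_i}$ over the users of group $r$. Let $v=(\prod_rv_r)^{1/\alpha}$ and $S=\|v\|_\alpha$. The groups are independent, so $\mathrm EW=S^\alpha$.

**Lemma A.2.** *In a mixed trial, for every $\bar S\ge\max\{1,S\}$,*
$$\Pr\big[\,|W-S^\alpha|\ge\bar S^\alpha/2\,\big]\le1/25.$$

*Proof.* Every $v_r$ lies between $(w_{+1}+w_{-1})/8$ and $w_{+1}+w_{-1}$. Hence $v/8\le v_r\le8v$.

The covariance of a random standard basis vector is at most the diagonal matrix of its mean. Since $8\theta\le1$, it follows that
$$\mathrm{Cov}(V_r)\preceq\frac B{\theta^2N}\,\mathrm{diag}(1-\theta+\theta v_r)\preceq\frac B{\theta^2N}\,\mathrm{diag}(1+v).\tag{2}$$

Write $W-S^\alpha=\sum_{\emptyset\ne J\subseteq[\alpha]}W_J$, where
$$W_J=\frac1B\sum_z\prod_{r\in J}(V_r(z)-v_r(z))\prod_{r\notin J}v_r(z).$$
These terms are centered and mutually orthogonal. Let $j=|J|$. The second moment of $W_J$ is a quadratic form in $\bigotimes_{r\in J}\mathrm{Cov}(V_r)$, and tensor products preserve the order of positive semidefinite matrices. Using (2) and $\prod_{r\notin J}v_r\le8^jv^{\alpha-j}$, we get
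$$\mathrm EW_J^2\le\frac1B\Big(\frac{64B}{\theta^2N}\Big)^j\cdot\frac1B\sum_z(1+v(z))^jv(z)^{2\alpha-2j}.$$

Bound one factor $v^{\alpha-j}$ using $\max_zv(z)\le B^{1/\alpha}S$. By Hölder's inequality, the remaining average is at most $(1+S)^jS^{\alpha-j}$. Therefore
$$\mathrm EW_J^2\le\Big(\frac{64B^{1-1/\alpha}(1+S)}{\theta^2N}\Big)^jS^{2\alpha-2j}\le(128\alpha)^{-j}\,\bar S^{2\alpha},$$
by the choice of $N$ and because $1+S\le2\bar S^2$. Summing over $J$ gives $\mathrm{Var}\,W\le(e^{1/128}-1)\bar S^{2\alpha}\le\bar S^{2\alpha}/100$. Chebyshev's inequality finishes the proof. □

**Lemma A.3.**

1. *If $u(B)>A$, then for every label vector a trial passes with probability at most $1/8$.*
2. *If $u(B)\le1$ and the examples are i.i.d. from a balanced $P$, then a trial fails with probability at most $1/8$.*

*Proof.* Whether the labels are fixed or i.i.d., $\hat y_r$ has variance at most $1/(\theta^2N)\le2^{-14}/\alpha$. So it deviates from its mean by $1/8$ or more with probability at most $1/(256\alpha)$. For i.i.d. labels, the same holds for the true average label of a group.

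*Part 1.* If the trial is not mixed, some $\hat y_r$ has mean outside $[-3/4,3/4]$. The trial then passes with probability at most $1/(256\alpha)$. If it is mixed, then $v\ge w_y/8$ for both labels, so Lemma A.1 gives $S>32\alpha$. By Lemma A.2 with $\bar S=S$, with probability at least $24/25$ we have $W>S^\alpha/2>(16\alpha)^\alpha$.

*Part 2.* Since $|\mathrm E\,y|\le1/2$, the trial is mixed and all label checks pass, except with probability $1/128$. Next, $S^\alpha\le\sum_y\|w_y\|_\alpha^\alpha$, and this sum has expectation at most $2\alpha^\alpha$ by Lemma A.1. So $S\le8\alpha$ except with probability $2\cdot8^{-\alpha}\le1/32$. If the trial is mixed and $S\le8\alpha$, Lemma A.2 with $\bar S=8\alpha$ gives $W\le\frac32(8\alpha)^\alpha\le(16\alpha)^\alpha$, except with probability $1/25$. The three probabilities sum to less than $1/8$. □

Call iteration $\ell$ of the loop *level $\ell$*. If it is reached, it has size $2^\ell$. Its trials are independent of each other and of earlier levels. By Hoeffding's inequality, in either case of Lemma A.3 the level reaches the wrong decision with probability at most
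$$e^{-(\alpha+1+L-\ell)}.\tag{3}$$

### A.3. Privacy

Fix a user $i$ and the labels of all other users. The transcript of the rounds before hers has a law that does not depend on $y_i$. It determines whether she speaks, and the size $B$ that she uses. Let $\bar u=\max\{1,u(B)\}$ if she speaks, and $\bar u=1$ otherwise.

We have $u(2)<2$, and doubling $B$ less than doubles the load. So if $\bar u>2^jA$ with $j\ge1$, then the first $j$ levels with load above $A$ all doubled $B$. By (3), this has probability at most $2^{-(\alpha+1)j}$. Thus
$$\mathrm E\,\bar u^\alpha\le\sum_{j\ge0}(2^{j+1}A)^\alpha\,2^{-(\alpha+1)j}=2(2A)^\alpha\le(3A)^\alpha.\tag{4}$$

Given the earlier rounds, her hash and her report, the rest of the transcript has a law that does not depend on $y_i$. It therefore suffices to bound the divergence $D$ between the joint laws of these three objects under the labels $y$ and $-y$.

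Relative to the uniform distribution, the density of $z$ is at most $1+\theta w_y$ under label $y$, and at least $1-\theta$ under label $-y$. Given the label, $\tilde y$ is independent of $z$, and its likelihood ratio is at most $(1+\theta)/(1-\theta)$. Setting $w_y=0$ when she is silent, we obtain
$$e^{(\alpha-1)D}\le\Big(\frac{1+\theta}{(1-\theta)^2}\Big)^{\alpha-1}\mathrm E\|1+\theta w_y\|_\alpha^\alpha\le e^{4\theta(\alpha-1)}(1+3\theta\alpha A)^\alpha.$$
The last step uses Minkowski's inequality, Lemma A.1 and (4). Hence
$$D\le4\theta+1536\,\alpha^2\theta\le\varepsilon.$$

When the features are static, $y_i$ enters the transcript only through $\tilde y_i$, whose likelihood ratio is at most $e^\varepsilon$.

### A.4. Accuracy and number of users

**Lemma A.4.** *Suppose $N_0\ge96\,\theta^{-4}\gamma^{-2}(1+d/B)\log(80K)$ users with i.i.d. examples run Mechanism 1 with independent hashes of size $B$. For any fixed class of at most $K$ classifiers, their reports yield a classifier with excess error at most $\gamma$, with probability at least $19/20$.*

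*Proof.* Extend each classifier $h$ to tokens, and let
$$U_i(h)=\tilde y_i\sum_{\omega\in\Omega}h(\omega)\big(\mathbf 1[\psi_i(\omega)=z_i]-1/B\big).$$
The term for the user's own token $\omega_i$ lies in $[-1,1]$ and has mean $\theta^2(1-1/B)\,\mathrm E[yh(x)]$. Given all the tuples $(\omega_i,\psi_i(\omega_i),z_i,\tilde y_i)$, the remaining terms are independent and centered. There are at most $3dN_0$ of them, each bounded by 1 and with variance at most $1/B$.

Apply Hoeffding's inequality to the first kind of term and Bernstein's inequality to the second. Both sums are within $N_0\theta^2\gamma/4$ of their means, except with probability
$$4\exp\Big(-\frac{N_0\theta^4\gamma^2}{96(1+d/B)}\Big)\le\frac1{20K}.$$
So with probability at least $19/20$, the estimate $\sum_iU_i(h)/(N_0\theta^2(1-1/B))$ is within $\gamma$ of $\mathrm E[yh(x)]$ for every $h$ in the class. The error of $h$ is $(1-\mathrm E[yh(x)])/2$, so the classifier with the largest estimate has excess error at most $\gamma$. □

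Under the hypothesis of part 2 of the theorem, $k_x\ge d\hat P_{\mathcal X|y}(x)$ gives
$$\sum_\omega p_y(\omega)^\alpha=\sum_xP_{\mathcal X|y}(x)^\alpha k_x^{1-\alpha}\le(de^{-\Delta})^{1-\alpha}.$$
That is, $B^*\ge de^{-\Delta}$. By (3), the probability of leaving the loop at a size at most $B^*$ is at most $\sum_{j\ge1}e^{-3-j}<1/20$. Otherwise the final size satisfies $B\ge\min\{B^*,2^L\}$, so $d/B\le e^\Delta+d2^{-L}$ and Lemma A.4 applies.

Since $1-1/\alpha\ge1/2$, the number of users in the audit is
$$O\Big(\sum_{\ell<L}(\alpha+L-\ell)\,\alpha^2\theta^{-2}2^{\ell(1-1/\alpha)}\Big)=O\big(\alpha^3\theta^{-2}2^{L(1-1/\alpha)}\big).$$
By the choice of $L$, both $2^{L(1-1/\alpha)}$ and $dm2^{-L}$ are $O((dm)^{(\alpha-1)/(2\alpha-1)})$. Adding $N_0$ and substituting $\theta$ proves the theorem. □

## B. Proof of Corollary 5.2

A matching distribution satisfies the hypothesis of Theorem 5.1 with $\Delta=\log3$ at every order.

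For part 1, run Mechanism 3 with budget $\varepsilon/2$ and order $1+\lceil2\log(1/\delta)/\varepsilon\rceil$, and apply the conversion in Section 3.

For part 2, skip the audit and take $B=2$ and $\theta=\varepsilon/5$. The likelihood ratio of a report between any two examples is at most $((1+\theta)/(1-\theta))^2\le e^\varepsilon$. Now apply Lemma A.4.

For part 3, skip the audit and take $B=d$. A matching distribution has $B^*\ge d/3$, so $u(B)\le3$. Hence (4) holds, and Section A.3 and Lemma A.4 apply. □

## C. Proof of Lemmas 6.1 and 6.2

Write $q_j(t\mid Q)$ for the average of $q_j(t\mid x,y)$ over $(x,y)\sim Q$. Every input distribution below is supported within the support of $P$. We may therefore restrict attention to transcripts with $\mu(t)>0$.

*Proof of Lemma 6.1.* Obtain $P'$ from $P$ by replacing $P_{\mathcal X|y}$ with $(1-\lambda)P_{\mathcal X|y}+\lambda\mathbf 1_x$, where $\mathbf 1_x$ is the point mass at $x$. The label marginal and the other conditional distribution are unchanged.

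Let $\rho_y$ and $\rho_{-y}$ be the laws of the transcript under $P'$, given $y_i=y$ and $y_i=-y$ respectively. They are averages, with the same weights, over the other users' labels. The functions $a^\alpha b^{1-\alpha}$ and $(a-e^\varepsilon b)_+$ are jointly convex. So the pair $(\rho_y,\rho_{-y})$ satisfies the protocol's privacy inequality.

Let
$$\Gamma(t)=\prod_{j\ne i}\frac{q_j(t\mid P')}{q_j(t\mid P)}.$$
Since $P'\ge(1-\lambda)P$, we have $\Gamma\ge(1-\lambda)^{n-1}$. By (1), and because label $-y$ has probability at least $1/4$,
$$\rho_y\ge\lambda\,\Gamma\mu_{ixy},\qquad\rho_{-y}\le4\,\Gamma\mu.\tag{5}$$

*Rényi privacy.* Take $\lambda=1/n$, so that $\Gamma\ge1/e$. By (5),
$$e^{(\alpha-1)\varepsilon}\ge\sum_t\rho_y^\alpha\rho_{-y}^{1-\alpha}\ge\frac{4^{1-\alpha}}{e\,n^\alpha}\sum_t\mu_{ixy}^\alpha\mu^{1-\alpha}.$$
Since $D_2\le D_\alpha$,
$$\sum_t\mu_{ixy}^2/\mu\le4e^\varepsilon(en^\alpha)^{1/(\alpha-1)}\le4e^2n^{\alpha/(\alpha-1)}.$$

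*Approximate privacy.* Take $\lambda=1/n$ again. From $\sum_t(\rho_y-e^\varepsilon\rho_{-y})_+\le\delta$ and (5), we get $\sum_t(\mu_{ixy}-4en\mu)_+\le en\delta$. Also $\mu_{ixy}/\mu\le1/P(x,y)\le4/G(x)$. Hence
$$\sum_t\mu_{ixy}^2/\mu\le4en+4en\delta/G(x)\le8en.$$

*Pure privacy.* Take $\lambda=1/2$. Then $\Gamma>0$, and (5) gives $\mu_{ixy}\le8e\mu$.

*Non-interactive protocols.* Take $\lambda=1$. Let $\nu\le4\mu$ be the law of the transcript under $P$ given $y_i=-y$. Given the public coins, the other users' messages are independent of user $i$'s input and message. So $D_\alpha(\mu_{ixy}\|\nu)=D_\alpha(\rho_y\|\rho_{-y})\le\varepsilon$, and the sum is at most $4e$.

*Privacy for entire examples.* Convexity gives $D_\alpha(\mu_{ixy}\|\mu)\le\varepsilon$ directly.

All of the constants above are less than 30. □

*Proof of Lemma 6.2.* Apply Lemma 6.1 with $P=P_{g_0}$. Let $\Phi(x)=0$ if $G(x)=0$, and otherwise let
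$$\Phi(x)=\Big(\frac{\mu_{i,x,+1}(t)-\mu_{i,x,-1}(t)}{2\sqrt{\mu(t)}}\Big)_{i,t}.$$
Since $(a-b)^2\le a^2+b^2$ for $a,b\ge0$, we have $\|\Phi(x)\|^2\le15n^{1+s}$. These $d$ vectors span a Euclidean space.

Let $\xi_i(t)=q_i(t\mid P_g)/q_i(t\mid P)-1$. By (1),
$$\xi_i\,\mu=\sum_{x,y}\big(P_g(x,y)-P(x,y)\big)\mu_{ixy}.$$
Hence $\sigma^2:=\sum_i\mathrm E_\mu\xi_i^2$ equals $\|\mathrm E_G[(g-g_0)\Phi]\|^2$.

For each set $I$ of users, $\mu\prod_{i\in I}(1+\xi_i)$ is the law of the transcript when the users in $I$ draw from $P_g$ and the others draw from $P$. Its total mass is 1. Taking $|I|\le2$ gives $\mathrm E_\mu\xi_i=0$, and $\mathrm E_\mu\xi_i\xi_j=0$ for $i\ne j$. So $\mathrm E_\mu|\sum_i\xi_i|\le\sigma$.

Next, for every transcript,
$$1-\prod_i(1+\xi_i)\le\Big|\sum_i\xi_i\Big|+4\sum_i\xi_i^2.$$
This is trivial if some $|\xi_i|>1/2$. Otherwise it follows from $\log(1+\xi)\ge\xi-\xi^2$ and $e^a\ge1+a$. Therefore
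$$\mathrm{TV}(T_g,T_{g_0})=\mathrm E_\mu\Big(1-\prod_i(1+\xi_i)\Big)_+\le\min\{1,\sigma+4\sigma^2\}\le3\sigma.\qquad\square$$

## D. Proof of Theorem 6.3

Let $M=\lfloor\log K/\log(2d)\rfloor$, so that $1\le M\le d$. Let $b=\lfloor\log_2(d/M)\rfloor$ and $d'=M2^b\in(d/2,d]$. Let $G$ be uniform on $M$ disjoint *blocks*, each a copy of $\{0,1\}^b$.

Let $H$ consist of the classifiers that equal a parity or a negated parity on each block, and equal 1 elsewhere. Then $|H|=2^{M(b+1)}\le K$. For a uniformly random $h\in H$, the blocks are independent, and the values within a block are centered and pairwise uncorrelated.

Run the protocol on $P_g$ with $g=4\gamma h$, and let $f$ be its output. The excess error of $f$ is $2\gamma(1-\mathrm E_G[fh])$, so success implies $\mathrm E_G[fh]\ge1/2$. The expectation of $\mathrm E_G[fh]$ is thus at least $0.9/2-0.1=0.35$. Fix a block on which the average of $fh$ has expectation at least $0.35$.

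Let $g_0$ be zero on this block and equal to $g$ elsewhere. Under $P_{g_0}$, the output is independent of the values of $h$ on the block, so the average of $fh$ there has expectation zero. This average lies in $[-1,1]$, and hence
$$0.35\le2\,\mathrm E_h\,\mathrm{TV}(T_g,T_{g_0}).\tag{6}$$

The map $\Phi$ that Lemma 6.2 provides for $g_0$ does not depend on the values of $h$ on the block. Averaging over those values gives
$$\mathrm E\big\|\mathrm E_G[(g-g_0)\Phi]\big\|^2=\frac{16\gamma^2}{d'^2}\sum_{x\in\text{block}}\|\Phi(x)\|^2\le\frac{240\,\gamma^2n^{1+s}}{d'M}.$$
Together with (6), Lemma 6.2 and Jensen's inequality, this yields
$$n^{1+s}\ge10^{-5}d'M/\gamma^2=\Omega\big(dm/\log(2d)\big).$$

For the last claim, use the same construction with $b=0$ and $M=\lfloor\log_2K\rfloor$. Inequality (6) does not use privacy. Now $\mathrm{KL}(P_g\|P_{g_0})\le\chi^2(P_g\|P_{g_0})=16\gamma^2/M$. Data processing and Pinsker's inequality give $\mathrm{TV}(T_g,T_{g_0})^2\le8n\gamma^2/M$. Hence $n=\Omega(M/\gamma^2)=\Omega(m)$. □

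## E. Proof of Theorem 6.5

Take $\Phi$ from Lemma 6.2 with $g_0=0$, and fix $h_0\in H$. We first show that $h-h_0$ is close to a linear function of $\Phi$ for every $h\in H$.

Suppose $\mathrm E_G[g(h-h_0)]>4\gamma$. A classifier $f$ with excess error at most $\gamma$ on $P_g$ has $\mathrm E_G[gf]\ge\mathrm E_G[gh]-2\gamma$. One with excess error at most $\gamma$ on $P_{-g}$ has $\mathrm E_G[gf]\le\mathrm E_G[gh_0]+2\gamma$. No classifier satisfies both, so $\mathrm{TV}(T_g,T_{-g})\ge0.8$. Lemma 6.2 and the triangle inequality then give $\|\mathrm E_G[g\Phi]\|\ge2/15$.

Apply this conclusion to $cg$, and let $c$ decrease to $4\gamma/\mathrm E_G[g(h-h_0)]$. This shows that $\mathrm E_G[g(h-h_0)]\le30\gamma\|\mathrm E_G[g\Phi]\|$ whenever the left side exceeds $4\gamma$. Consequently,
$$\max_{|g|\le1/2}\ \min_{\|\beta\|\le30\gamma}\ \mathrm E_G\big[g\,(h-h_0-\langle\beta,\Phi\rangle)\big]\le4\gamma.$$
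The objective is affine in each variable, and both domains are compact and convex. By the minimax theorem, there is a vector $\beta_h$ with
$$\|\beta_h\|\le30\gamma,\qquad\mathrm E_G\big|h-h_0-\langle\beta_h,\Phi\rangle\big|\le8\gamma.\tag{7}$$

We now build the new protocol. Append a coordinate to $\Phi$ so that every $\Phi(x)$ has norm exactly $\Lambda=\sqrt{15n^{1+s}}$, and append a zero to each $\beta_h$. User $i$ receives a public standard Gaussian vector $\zeta_i$. She sends a bit $o_i\in\{-1,+1\}$ with conditional mean
$$\tanh(\varepsilon/2)\,y_i\,\mathrm{sign}\langle\zeta_i,\Phi(x_i)\rangle.$$
This is randomized response, so it is purely $\varepsilon$-locally differentially private.

For a unit vector $a$ we have $\mathrm E[\zeta\,\mathrm{sign}\langle\zeta,a\rangle]=\sqrt{2/\pi}\,a$. Therefore
$$\frac{\Lambda\sqrt{\pi/2}}{\tanh(\varepsilon/2)}\,o_i\,\langle\beta_h,\zeta_i\rangle$$
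has mean $\mathrm E[y\langle\beta_h,\Phi(x)\rangle]$. Its absolute value is that of a centered Gaussian with standard deviation $O(\gamma\Lambda/\varepsilon)$, so it is sub-Gaussian at that scale. Averaging over $O(\Lambda^2\log(2|H|)/\varepsilon^2)$ users estimates all of these means to within $\gamma$, with probability at least $0.9$.

If the feature marginal is $G$, then by (7) each estimate is within $9\gamma$ of $\mathrm E[yh(x)]-\mathrm E[yh_0(x)]$. The classifier with the largest estimate has correlation within $18\gamma$ of the best in $H$, and so has excess error at most $9\gamma$. □
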